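# Binary Measure Sketches Without a Partition: Average-Distortion Interleavings and Optimal Code Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing a large sample to short binary codes can send distant points to the same code, which rules out a uniform bound on distance distortion. We ask what persistence can still be read from the histogram of the codes. For unit vectors, we show that the histogram of $b$ random signs determines the persistence of the distance to a measure with mass parameter $\beta$ to within $O(\sqrt{\log(2/\beta)/b})$. The bound covers all scales and degrees and depends on neither the sample size nor the dimension. We then find the optimal code length over all data-independent hash functions and all decoders. For error $\epsilon$ in dimension $D$, it is
$$\Theta\Big(D\log\Big(1+\frac{\min\{D,\log\Lambda\}}{\epsilon^2D}\Big)\Big).$$
Here $\Lambda=1/\beta$ for the distance to a measure, and $\Lambda=1/\gamma$ for the multicover bifiltration with mass error $\gamma$. For max-DTM–Rips persistence, $\Lambda$ is the sample size, even at fixed $\beta$. The method also gives a Johnson–Lindenstrauss theorem for the multicover bifiltration whose target dimension is independent of the sample size.

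## 1 Introduction

The distance to a measure (DTM) makes persistent homology robust by averaging distances over a prescribed amount of mass (Chazal et al., 2011). Anonymous (2027) compress a DTM-weighted Rips filtration into a *binary measure sketch*. They partition the sample into cells and store a $b$-bit code and a mass for each cell. Their error bound is $2r_{\rm part}+\eta$, where $r_{\rm part}$ is the largest cell radius and $\eta$ is the largest distortion of a distance. In high dimension, a small radius can force one cell per point. A small $\eta$ then requires $b$ to grow with the sample size $n$.

A hash function already groups points, namely those with equal codes. One could therefore skip the partition and count how often each code occurs. Such histograms are built in one pass, merged by addition, and updated by subtraction. The bound above says little about them: among $n>2^b$ orthonormal vectors, two points at distance $\sqrt2$ must collide. Our question is therefore: *how long must the codes be if only their histogram is kept?*

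The answer depends on the filtration. DTM sublevel sets can be described through averages of squared distances over submeasures of mass $\beta$. Rare errors barely change these averages, even when some pairs are badly distorted. In the max-DTM–Rips filtration, a single edge between two light points can create a bar. This difference accounts for a factor $\log(1/\beta)$ in one optimal code length and $\log n$ in the other.

We make four contributions.

1. We prove that Euclidean DTM and multicover persistence are stable under an averaged distortion of pairwise distances. The bound applies to a code histogram and has no partition term (Theorem 3).
2. We prove that $O(\epsilon^{-2}\log(1/\gamma))$ random dimensions preserve the multicover bifiltration up to a factor $1+\epsilon$ in radius and an error $\gamma$ in mass (Theorem 6).
3. We prove a code-length lower bound for every data-independent hash and every decoder, for all three filtrations (Theorem 7).
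4. We match that bound up to absolute constants, jointly in the dimension, the accuracy and the mass parameter or sample size (Theorem 8).

The codes themselves come from standard quantizers. The new steps are an exact model of the filtrations that tolerates collisions, and a lower bound that uses only the unlabelled information in a diagram. Complete proofs are in the appendices.

## 2 Related work

Sheehy (2014) showed that projection to $O(\epsilon^{-2}\log n)$ dimensions preserves Čech persistence up to a factor $1+\epsilon$. Arya et al. (2021) proved the same for the $k$-distance, which is the empirical DTM with $\beta=k/n$. This is the closest earlier upper bound. Its variants without $\log n$ assume small Gaussian width or a low-dimensional manifold; see also Lotz (2019). Our bounds make no assumption on the intrinsic dimension.

The DTM is Wasserstein stable (Chazal et al., 2011), and the multicover bifiltration is Prohorov stable (Blumberg & Lesnick, 2024). Kolbe & Mayr (2026) use the latter fact to obtain approximations from constant-size samples in doubling spaces. Such results compare measures whose points can be matched at small distances. A measure with $2^b$ atoms admits no such matching to $n\gg2^b$ orthonormal vectors. We instead use the distortion that defines the Gromov–Wasserstein distance of Mémoli (2011).

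Our model draws on several earlier ideas. Adams et al. (2024) filter probability measures by averaged diameter. Buchet et al. (2016) and Arya et al. (2021) express DTM quantities through barycenters of submeasures. The variational formula for tail means is due to Rockafellar & Uryasev (2000). Makarychev et al. (2019) removed $\log n$ from dimension reduction for clustering by tolerating a sparse set of distorted pairs, and Bartal et al. (2019) analysed moments of the distortion.

Alon & Klartag (2017) found the number of bits needed to store all inner products of $n$ vectors. Our formula is their cost per point with $\Lambda$ in place of $n$. Jayram & Woodruff (2013) and Yi et al. (2015) give lower bounds for oblivious sketches. Molinaro et al. (2013) showed how solving $k$ instances together can force an error probability of order $1/k$ on one instance, and we follow this strategy. Those bounds concern labelled answers, which a persistence diagram does not supply. Our hard inputs adapt the separated pairs that Anonymous (2027) use to bound total memory in an offline model.

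## 3 Measure filtrations and code histograms

### 3.1 Three targets

Let $V$ be a finite family of labelled points in $\mathbb R^D$, possibly with repetitions. The points have positive masses $a_x$ summing to one, and $d$ is Euclidean distance. For $y\in\mathbb R^D$ and $u\in(0,1]$, let $Q_y(u)$ be the least radius of a closed ball about $y$ with mass at least $u$. For $0<\gamma\le\beta\le1$, put
$$f_{\beta,\gamma}(y)=\Big(\frac1\gamma\int_{\beta-\gamma}^{\beta}Q_y(u)^2\,du\Big)^{1/2}. \tag{1}$$
The DTM is $f_{\beta,\beta}$. We consider three filtrations.

- The **DTM filtration** is $\mathcal D_\beta(r)=\{y:f_{\beta,\beta}(y)<r\}$.
- The **multicover bifiltration** is $\mathcal M(r,\beta)=\{y:Q_y(\beta)<r\}$. It consists of the centres of open $r$-balls with mass at least $\beta$.
- The **max-DTM–Rips filtration** $\mathcal K_\beta(r)$ of Anonymous (2027) is the flag complex on $\{x\in V:f_{\beta,\beta}(x)\le r\}$ whose edges have length at most $r$.

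Homology has coefficients in a fixed field. An $(\epsilon,\gamma)$-interleaving of two-parameter modules uses the shift $(r,\beta)\mapsto(r+\epsilon,\beta-\gamma)$. Its maps and identities are required whenever the mass indices involved are positive. All spaces in our filtrations are semialgebraic, so their homology is finite-dimensional. An $\epsilon$-interleaving in one parameter therefore bounds the bottleneck distance $d_{\rm B}$ by $\epsilon$ (Chazal et al., 2016).

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.2 State and decoded filtration

A hash $h$ assigns a code to each point. The retained state is the histogram $\widehat a_z=\sum_{x:h(x)=z}a_x$ on the occupied codes. A *calibration* $\widehat d$ is a symmetric nonnegative function on pairs of codes with zero diagonal. It need not be a metric.

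**Definition 1 (Trimmed-radius filtration).** Let $W$ be a finite set with probability masses $a$ and a symmetric function $\ell:W^2\to[0,\infty)$. For a probability vector $\nu$, and a nonnegative vector $\theta$ of total mass $|\theta|\ge\gamma$, set
$$s_\ell(\nu)=\Big(\frac12\sum_{x,x'}\nu_x\nu_{x'}\,\ell(x,x')^2\Big)^{1/2},\qquad R_{\ell,\gamma}(\theta)=\max_{\gamma\nu\le\theta}s_\ell(\nu).$$
The maximum is over probability vectors. For $\gamma\le\beta\le1$, define
$$\mathcal T_{\ell,a,\gamma}(r,\beta)=\{\theta:\ 0\le\theta\le a,\ |\theta|\ge\beta,\ R_{\ell,\gamma}(\theta)<r\}.$$

For Euclidean distances, $s_d(\nu)^2$ is the variance of $\nu$. The quantity $R_{d,\gamma}(\theta)$ is an enclosing radius in which the farthest point is replaced by an average over the farthest mass $\gamma$. The decoder uses only the histogram and the calibration, and returns
$$\widehat{\mathcal D}_\beta(r)=\mathcal T_{\widehat d,\widehat a,\beta}(r,\beta),\qquad \widehat{\mathcal M}_\gamma(r,\beta)=\mathcal T_{\widehat d,\widehat a,\gamma}(r,\max\{\beta,\gamma\}).$$

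## 4 Guarantees without a partition term

### 4.1 Average-distortion interleaving

**Theorem 2 (Exact intrinsic model).** *For every Euclidean sample, every $\gamma\in(0,1]$ and every degree $q$, there are isomorphisms*
$$H_q\big(\mathcal T_{d,a,\gamma}(r,\beta)\big)\cong H_q\big(\{f_{\beta,\gamma}<r\}\big),$$
*natural in $r$ and in $\beta\in[\gamma,1]$.*

The proof relates a centre $y$ to a submeasure $\theta$ through the mean squared distance from $y$ to the farthest mass $\gamma$ of $\theta$. This mean is concave in $\theta$, so its sublevel sets need not be convex. One auxiliary threshold variable makes the constraint linear in $\theta$. Three projections with convex fibres then connect the two filtrations (Appendix A).

Write $\bar d(x,x')=\widehat d(h(x),h(x'))$, and define the *distortion at mass $\gamma$* by
$$\eta_\gamma=\max_{\gamma\nu\le a}s_{|d-\bar d|}(\nu).$$
Each $\nu$ in this maximum satisfies $\nu\otimes\nu\le\gamma^{-2}a\otimes a$. Comparing the $L^2$ and $L^p$ norms for $\nu\otimes\nu$ gives
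$$\eta_\gamma\le2^{-1/2}\gamma^{-2/p}\,\|d-\bar d\|_{L^p(a\otimes a)}\qquad(2\le p\le\infty). \tag{2}$$

**Theorem 3 (Histogram interleaving).** *For every sample, hash, calibration and degree $q$:*

1. *$H_q\mathcal D_\beta$ and $H_q\widehat{\mathcal D}_\beta$ are $\eta_\beta$-interleaved;*
2. *$H_q\mathcal M$ and $H_q\widehat{\mathcal M}_\gamma$ are $(\eta_\gamma,\gamma)$-interleaved.*

No bound on cell diameters is assumed. Call a random calibrated hash on the unit sphere *$\sigma$-accurate* if every fixed pair satisfies
$$\Pr\big[|d(x,x')-\bar d(x,x')|>t\big]\le2e^{-t^2/\sigma^2}\qquad(t\ge0).$$

**Corollary 4 (One event for all masses).** *Fix a sample on the unit sphere and use a $\sigma$-accurate hash. With probability at least $1-\delta$,*
$$\eta_\gamma\le\sigma\sqrt{\log\frac3{\gamma^2\delta}}\qquad\text{for all }\gamma\in(0,1].$$
*In particular, take $b$ Gaussian signs and the calibration $\widehat d=2\sin(\pi d_{\rm H}/(2b))$, where $d_{\rm H}$ is Hamming distance. With probability at least $1-\delta$, for all $\beta$ and $q$,*
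$$d_{\rm B}\big(\mathrm{Dgm}_q\mathcal D_\beta,\ \mathrm{Dgm}_q\widehat{\mathcal D}_\beta\big)\le\pi\sqrt{\frac{\log(3/(\beta^2\delta))}{2b}}. \tag{3}$$

For the same codes on $M$ cells, the max-DTM–Rips bound of Anonymous (2027) is $2r_{\rm part}+\pi\sqrt{\log(M(M-1)/\delta)/(2b)}$. In (3), the first term is absent and $1/\beta$ takes the place of $M$. The mass parameter may also be chosen after the sample has been discarded.

### 4.2 Comparing two Euclidean samples

For a coupling $\Pi$ of two samples, let $\mathrm{dis}_p(\Pi)$ be the $L^p(\Pi\otimes\Pi)$ norm of the difference of their distance functions. Mémoli's Gromov–Wasserstein distance is $\mathrm{GW}_p=\frac12\min_\Pi\mathrm{dis}_p(\Pi)$.

**Corollary 5 (Gromov–Wasserstein stability).** *For $2\le p\le\infty$, the DTM diagrams of two Euclidean samples, in possibly different dimensions, satisfy $d_{\rm B}\le\sqrt2\,\beta^{-2/p}\,\mathrm{GW}_p$ in every degree.*

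The exponent of $\beta$ is sharp. Take $1/\beta$ orthonormal vectors of equal mass and shorten one distance by a small amount $t$. One degree-zero bar moves by $t/2$, while the $L^p$ distortion is $(2\beta^2)^{1/p}t$.

For linear projections there is also a multiplicative result, with no restriction on the diameter.

**Theorem 6 (Dimension reduction for the multicover).** *Let $0<\epsilon,\gamma,\delta<1/2$, and let $G$ be an $m\times D$ matrix of independent $N(0,1/m)$ entries with*
$$m\ge C\epsilon^{-2}\log\frac1{\gamma\delta}.$$
*For each sample $V$, with probability at least $1-\delta$, the multicover modules of $V$ and $GV$ are interleaved in every degree with respect to the shift $(r,\beta)\mapsto((1+\epsilon)r,\beta-\gamma)$.*

For $n$ equal masses, taking $\gamma=1/(3n)$ recovers the Čech theorem of Sheehy (2014). For the $k$-fold cover, allowing a one percent change in $k$ replaces $\log n$ by $\log(2n/k)$.

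## 5 A code-length lower bound for arbitrary decoders

An *oblivious $b$-bit scheme* draws a measurable hash $h:\mathbb S^{D-1}\to\{0,1\}^b$ independently of the input. Its decoder receives $h$ and the exact histogram, and may use unlimited computation. On each input, the output modules must meet the required accuracy with probability at least $2/3$. We study three tasks, each with its own parameter $\Lambda$.

| task | target | inputs | interleaving | $\Lambda$ |
|---|---|---|---|---|
| (i) | $\mathcal D_\beta$ | all finite samples | $\epsilon$ | $1/\beta$ |
| (ii) | $\mathcal M$ | all finite samples | $(\epsilon,\gamma)$ | $1/\gamma$ |
| (iii) | $\mathcal K_\beta$, with $\beta\le1/4$ | at most $n$ points | $\epsilon$ | $n$ |

Put
$$B(D,\Lambda,\epsilon)=D\log\Big(1+\frac{\min\{D,\log\Lambda\}}{\epsilon^2D}\Big).$$

**Theorem 7 (Code-length lower bound).** *Suppose $D,\Lambda\ge C$ and $0<\epsilon\le c$. Every oblivious scheme for any of the three tasks has $b\ge c\,B(D,\Lambda,\epsilon)$. This holds even if the decoder receives the labelled list of codes. Only $H_0$ is needed in (i) and (ii), and only $H_0$ and $H_1$ in (iii).*

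The hard input consists of $k$ well-separated random pairs. Their lengths are confined to narrow bands with gaps between them. An accurate diagram does not say which pair lies in which band, but it gives the exact number in each band. It therefore gives the sum of the band indices.

Conditionally on the codes, these indices are independent. Their sum can be guessed with constant probability only if some index can be guessed with error probability $O(1/k)$. A hash that permits this must have small cells, and a volume count finishes the proof (Appendix D).

In task (iii), two heavy atoms keep every DTM weight low. Each light pair then forms its own bridge between two stars. The number of pairs is thus limited by $n$ rather than by $1/\beta$.

## 6 Matching codes, memory, and computation

**Theorem 8 (Optimal code length).** *In the parameter range of Theorem 7, the least code length for each task is $\Theta(B(D,\Lambda,\epsilon))$. The upper bounds hold in all degrees simultaneously.*

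Three codes cover the range (Appendix E).

| dimension | code | order of $b$ |
|---|---|---|
| $D\le\log\Lambda$ | nearest point of a net | $D\log(1/\epsilon)$ |
| $\log\Lambda\le D\le\epsilon^{-2}\log\Lambda$ | rotated, dithered lattice | $D\log\big(2+\frac{\log\Lambda}{\epsilon^2D}\big)$ |
| $D\ge\epsilon^{-2}\log\Lambda$ | Gaussian signs | $\epsilon^{-2}\log\Lambda$ |

Thus random signs are optimal in high dimension, up to constants. For example, recovering the multicover bifiltration to within $\epsilon$ in both parameters takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ bits per point.

An empirical histogram has at most $\min\{n,2^b\}$ nonzero counters of $O(\log n)$ bits each. For task (i), this is at most $\beta^{-O(1/\epsilon^2)}$ counters in every dimension. The decoded filtration lies in a polytope with one coordinate per counter. Theorem 8 optimizes the length of each code. We do not claim that the total state is minimal or that the decoder runs in polynomial time.

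## 7 Discussion and conclusion

The hash can serve as the partition in a binary measure sketch. For DTM and multicover persistence, the required code length is then determined by the mass resolution, and the sample size plays no role. For max-DTM–Rips persistence, no oblivious hash or decoder avoids the $\log n$ cost of controlling every pair in high dimension. The choice of filtration therefore decides whether a fixed code length can handle arbitrarily large samples.

These results are theoretical and concern Euclidean data. Finding a practical decoder with the guarantee (3) remains open.

# Appendices

## A Convex fibres and the intrinsic model

The first lemma is a standard selection argument (Browder, 1968).

**Lemma A.1 (Convex fibres).** *Let $X$ be a metric space, $Y$ a convex subset of a Euclidean space, and $E\subseteq X\times Y$. Suppose every fibre $E_x=\{y:(x,y)\in E\}$ is convex and every set $E^y=\{x:(x,y)\in E\}$ is open. Then the projection of $E$ onto its image in $X$ has a continuous section and is a homotopy equivalence.*

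*Proof.* The sets $E^y$ cover the image. Choose a locally finite partition of unity $(\varphi_i)$ on the image, with $\varphi_i$ supported in $E^{y_i}$. By convexity, $s(x)=\sum_i\varphi_i(x)y_i$ belongs to $E_x$. Straight segments within the fibres deform $E$ onto the graph of $s$. □

For $|\theta|\ge\gamma$, define
$$\Psi(y,\theta)=\max_{\gamma\nu\le\theta}\sum_x\nu_x\|x-y\|^2 .$$
This function is convex in $y$ and nondecreasing in $\theta$.

**Lemma A.2 (Tail means).** *(a) For every real function $g$ on a finite set and every $\theta\ge0$ with $|\theta|\ge\gamma$,*
$$\max_{\gamma\nu\le\theta}\sum_x\nu_xg(x)=\min_{t\in\mathbb R}\Big\{t+\frac1\gamma\sum_x\theta_x(g(x)-t)_+\Big\}.$$
*(b) For Euclidean distances, $\min_y\Psi(y,\theta)=R_{d,\gamma}(\theta)^2$.*

*Proof.* (a) The inequality $\le$ follows from $g\le t+(g-t)_+$. For equality, let $\gamma\nu$ consist of the mass $\gamma$ of $\theta$ on which $g$ is largest, and let $t$ be the least value of $g$ on its support.

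(b) We may restrict $y$ to the convex hull of $V$, since projecting onto the hull increases no distance to a point of $V$. The function $\sum_x\nu_x\|x-y\|^2$ is convex in $y$ and linear in $\nu$, so the minimax theorem applies. Its minimum over $y$ is the variance $s_d(\nu)^2$. □

*Proof of Theorem 2.* Both spaces are empty for $r\le0$, so assume $r>0$. Write $\Theta_\beta=\{\theta:0\le\theta\le a,\ |\theta|\ge\beta\}$, and set
$$E(r,\beta)=\Big\{(y,t,\theta)\in\mathbb R^D\times\mathbb R\times\Theta_\beta:\ t+\frac1\gamma\sum_x\theta_x(\|x-y\|^2-t)_+<r^2\Big\}.$$
The defining function is continuous, jointly convex in $(y,t)$, and affine in $\theta$. Lemma A.1 therefore applies to the projection to $\theta$ and to the projection to $(y,t)$. By Lemma A.2, the first has image $\mathcal T_{d,a,\gamma}(r,\beta)$.

To find the second image, observe that $(\|x-y\|^2-t)_+$ is nonnegative and nondecreasing in $\|x-y\|$. Its $\theta$-sum is minimized over $\Theta_\beta$ by taking the mass $\beta$ nearest to $y$. The image is thus the open set
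$$E'(r,\beta)=\Big\{(y,t):\ t+\frac1\gamma\int_0^\beta(Q_y(u)^2-t)_+\,du<r^2\Big\}.$$
The function here is convex in $t$. By Lemma A.2(a), its minimum over $t$ is the mean of $Q_y^2$ on $(\beta-\gamma,\beta]$, which is $f_{\beta,\gamma}(y)^2$. A third use of Lemma A.1 completes a chain of homotopy equivalences
$$\mathcal T_{d,a,\gamma}(r,\beta)\longleftarrow E(r,\beta)\longrightarrow E'(r,\beta)\longrightarrow\{f_{\beta,\gamma}<r\}.$$
All three maps are coordinate projections, so they commute with the inclusions in $r$ and $\beta$. □

## B Histogram interleavings

*Proof of Theorem 3.* We first change the distances. The triangle inequality in $L^2(\nu\otimes\nu)$ gives
$$|s_d(\nu)-s_{\bar d}(\nu)|\le s_{|d-\bar d|}(\nu).$$
If $\gamma\nu\le\theta\le a$, the right side is at most $\eta_\gamma$. Hence
$$|R_{d,\gamma}(\theta)-R_{\bar d,\gamma}(\theta)|\le\eta_\gamma. \tag{4}$$
So $\mathcal T_{d,a,\gamma}$ and $\mathcal T_{\bar d,a,\gamma}$ are $(\eta_\gamma,0)$-interleaved by inclusions.

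Next we merge equal codes. Let $h_\#$ sum masses over each code. We claim that
$$R_{\bar d,\gamma}(\theta)=R_{\widehat d,\gamma}(h_\#\theta). \tag{5}$$
The identity $s_{\bar d}(\nu)=s_{\widehat d}(h_\#\nu)$ gives $\le$. Conversely, a probability vector $\widehat\nu$ with $\gamma\widehat\nu\le h_\#\theta$ lifts to
$$\nu_x=\widehat\nu_{h(x)}\,\frac{\theta_x}{(h_\#\theta)_{h(x)}},$$
where $0/0=0$. This lift satisfies $h_\#\nu=\widehat\nu$ and $\gamma\nu\le\theta$, which proves (5).

By (5), $h_\#$ maps $\mathcal T_{\bar d,a,\gamma}(r,\beta)$ to $\mathcal T_{\widehat d,\widehat a,\gamma}(r,\beta)$, and its fibres are convex. It has the linear section $\widehat\theta\mapsto(\widehat\theta_{h(x)}a_x/\widehat a_{h(x)})_x$. Straight segments within the fibres show that it is a homotopy equivalence, and it commutes with all inclusions.

Together with Theorem 2, this shows that the modules of $\mathcal T_{\widehat d,\widehat a,\gamma}$ and of $\{f_{\beta,\gamma}<r\}$ are $(\eta_\gamma,0)$-interleaved. Taking $\gamma=\beta$ proves part 1.

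For part 2, put $\mathcal F(r,\beta)=\{f_{\max\{\beta,\gamma\},\gamma}<r\}$. When $\beta>\gamma$, monotonicity of $Q_y$ gives $Q_y(\beta-\gamma)\le f_{\beta,\gamma}(y)\le Q_y(\beta)$. Therefore
$$\mathcal M(r,\beta)\subseteq\mathcal F(r,\beta)\subseteq\mathcal M(r,\beta-\gamma).$$
These inclusions give a $(0,\gamma)$-interleaving of $\mathcal M$ and $\mathcal F$. Composing the two interleavings proves part 2. □

*Proof of Corollary 4.* Integrating the tail bound gives $\mathbb E\exp((d-\bar d)^2/(2\sigma^2))\le3$ for each pair. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{x,x'}a_xa_{x'}\exp\Big(\frac{(d(x,x')-\bar d(x,x'))^2}{2\sigma^2}\Big)\le\frac3\delta .$$
On this event, Jensen's inequality shows that every $\gamma$ and every probability vector $\nu\le a/\gamma$ satisfy
$$\exp\big(s_{|d-\bar d|}(\nu)^2/\sigma^2\big)\le\frac3{\gamma^2\delta}.$$
This is the first assertion.

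A Gaussian sign separates unit vectors at angle $\alpha$ with probability $\alpha/\pi$ (Charikar, 2002). Their distance is $2\sin(\alpha/2)$, and $t\mapsto2\sin(\pi t/2)$ is $\pi$-Lipschitz. Hoeffding's inequality therefore makes the sign code $\sigma$-accurate with $\sigma=\pi/\sqrt{2b}$. Theorem 3 gives (3). □

*Proof of Corollary 5.* Use the support of an optimal coupling as a common label set, with the coupling as its masses. Splitting atoms into labelled copies changes neither DTM. Apply Theorem 2 to both samples, and compare their models by (4) and (2) with $\gamma=\beta$. □

## C Multiplicative dimension reduction

*Proof of Theorem 6.* Primes denote objects defined from $GV$, with the same labels and masses. Put $\lambda=1+\epsilon$.

**The random event.** For a pair at positive distance, $\chi=d'^2/d^2$ has law $\chi_m^2/m$. Set $\xi=\max\{\chi,1/\chi\}-1$, and set $\xi=0$ for coincident points. For integers $1\le p\le m/8$, we have $\|\chi-1\|_{2p}\le C\sqrt{p/m}$ and
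$$\mathbb E\chi^{-2p}=\prod_{i=1}^{2p}\frac m{m-2i}\le2^{2p}.$$
Since $\xi\le|\chi-1|(1+1/\chi)$, Cauchy–Schwarz gives $\|\xi\|_p\le C\sqrt{p/m}$.

Take $p=\lceil\log(1/(\gamma^2\delta))\rceil$. With probability at least $1-\delta$, Markov's inequality bounds $\sum a_xa_{\tilde x}\,\xi(x,\tilde x)^p$ by $\delta^{-1}(C\sqrt{p/m})^p$. On this event, every probability vector $\nu\le a/\gamma$ satisfies
$$\sum_{x,\tilde x}\nu_x\nu_{\tilde x}\,\xi(x,\tilde x)\le(\gamma^2\delta)^{-1/p}\,C\sqrt{p/m}\le\epsilon/2. \tag{6}$$
The rest of the proof uses only (6), which is symmetric in the two samples.

**The maps.** Let $\beta>\gamma$ and $y\in\mathcal M(r,\beta)$. Let $\theta_{y,r}$ be the restriction of $a$ to the closed $r$-ball about $y$. If $\gamma\nu\le\theta_{y,r}$, then $s_d(\nu)\le r$ and all distances in the support of $\nu$ are at most $2r$. By (6),
$$s_{d'}(\nu)^2\le r^2+\tfrac12(2r)^2\cdot\tfrac\epsilon2<\lambda^2r^2 .$$
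Lemma A.2(b) shows that the convex set
$$Z_r(y)=\{y'\in\mathbb R^m:\ \Psi'(y',\theta_{y,r})<\lambda^2r^2\}$$
is nonempty. Every $y'$ in it satisfies
$$\theta_{y,r}\{x:\ \|Gx-y'\|\ge\lambda r\}<\gamma, \tag{7}$$
since otherwise an admissible $\nu$ could be supported on this set. Thus $Z_r(y)\subseteq\mathcal M'(\lambda r,\beta-\gamma)$.

Because $V$ is finite and the balls are closed, $\theta_{\tilde y,r}\le\theta_{y,r}$ for all $\tilde y$ near $y$. Hence $Z_r(y)\subseteq Z_r(\tilde y)$ for such $\tilde y\in\mathcal M(r,\beta)$. Lemma A.1 supplies a continuous map
$$\varphi_{r,\beta}:\mathcal M(r,\beta)\to\mathcal M'(\lambda r,\beta-\gamma),\qquad\varphi_{r,\beta}(y)\in Z_r(y).$$
Exchanging the samples gives maps $\psi_{r,\beta}$ in the other direction.

**Naturality.** Let $r_1\le r_2$, $\beta_1\ge\beta_2>\gamma$ and $y\in\mathcal M(r_1,\beta_1)$. Since $\Psi'$ is nondecreasing in $\theta$, both $\varphi_{r_1,\beta_1}(y)$ and $\varphi_{r_2,\beta_2}(y)$ lie in the convex set
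$$\{y':\Psi'(y',\theta_{y,r_1})<\lambda^2r_2^2\}.$$
The argument for (7) places this set inside $\mathcal M'(\lambda r_2,\beta_2-\gamma)$. The two maps are therefore homotopic there. The same holds for $\psi$.

**Compositions.** Let $\beta>2\gamma$, $y'=\varphi_{r,\beta}(y)$ and $y''=\psi_{\lambda r,\beta-\gamma}(y')$. Apply (7) twice, starting from the labels at distance less than $r$ from $y$. Labels of total mass at least $\beta-2\gamma$ are then at distance less than $\lambda^2r$ from both $y$ and $y''$. By convexity of balls, the segment from $y$ to $y''$ lies in $\mathcal M(\lambda^2r,\beta-2\gamma)$. So $\psi\varphi$ is homotopic to the inclusion, and symmetry gives the same for $\varphi\psi$. □

## D The code-length lower bound

### D.1 The paired inputs

Set
$$\tau=200\epsilon,\qquad k=\Big\lfloor\min\Big\{\frac\Lambda{10},\,e^{D/1000}\Big\}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac D2\Big\rfloor-1,\ \Big\lfloor\frac{\log k}{(40\tau)^2}\Big\rfloor\Big\}.$$
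Under the hypotheses of Theorem 7, we may assume that $k$ exceeds any required absolute constant, that $m\ge\max\{24,\log k\}$, and that $\log k\ge c\min\{D,\log\Lambda\}$.

Choose unit vectors $w_1,\dots,w_k\in\mathbb R^{\lfloor D/2\rfloor}$ with pairwise inner products at most $1/10$. Normalized random sign vectors work with positive probability, because each pair fails with probability at most $e^{-\lfloor D/2\rfloor/200}$. For unit vectors $X_i,Y_i$ in an orthogonal copy of $\mathbb R^m$, put
$$u_i=\sqrt{\tfrac{31}{32}}\,w_i+\sqrt{\tfrac1{32}}\,X_i,\qquad v_i=\sqrt{\tfrac{31}{32}}\,w_i+\sqrt{\tfrac1{32}}\,Y_i,\qquad\rho_i=\langle X_i,Y_i\rangle .$$
Then $\|u_i-v_i\|^2=(1-\rho_i)/16$. Points of different pairs have squared distance at least $\frac{31}{32}\cdot\frac95>1.74$.

Define the bands $I_j=[(4j-1)\tau,(4j+1)\tau]$ for $j\in\mathbb Z$, and let $S$ be their union. Draw the pairs $(X_i,Y_i)$ independently. Each pair consists of two independent uniform points of $\mathbb S^{m-1}$, conditioned on $\rho_i\in S$. Let $J_i$ be the index of the band containing $\rho_i$.

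For tasks (i) and (ii), the input is the $2k$ points $u_i,v_i$ with equal masses.

For task (iii), take a unit vector $o$ orthogonal to all the preceding vectors. Give mass $1/4$ to each of $\pm o$, and mass $1/(4k)$ to each of
$$u_i^+=\tfrac12o+\tfrac{\sqrt3}2u_i,\qquad v_i^-=-\tfrac12o+\tfrac{\sqrt3}2v_i .$$
All these points lie on $\mathbb S^{D-1}$, and there are $2k+2\le n$ of them.

**Lemma D.1 (Reading the band counts).** *In each task, an output of the required accuracy determines $J_1+\dots+J_k$.*

*Proof.* In task (i), each atom has mass at least $\beta$, so $\mathcal D_\beta(r)$ is the union of the open $r$-balls about the atoms. In task (ii), the same is true of $\mathcal M(r,\beta)$ for $0<\beta\le5\gamma$. For $0<r\le1/2$, this union has
$$2k-\#\{i:T(\rho_i)<r\}\quad\text{components, where}\quad T(\rho)=\tfrac18\sqrt{1-\rho}.$$

In task (iii), $\|u_i^+-o\|=\|v_i^-+o\|=1$. Since $\beta\le1/4$, all vertex weights are at most one. The edge $u_i^+v_i^-$ has length $T(\rho_i)$, where now
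$$T(\rho)=\sqrt{1+\tfrac3{64}(1-\rho)}\le\sqrt{35/32}.$$
Every remaining pair has squared distance greater than $1.3$. For $1\le r\le\sqrt{1.3}$, the complex is therefore a graph without triangles, consisting of two stars and the edges $u_i^+v_i^-$ that have appeared. Its Euler characteristic gives
$$\dim H_0-\dim H_1=2-\#\{i:T(\rho_i)\le r\}.$$

In all cases, $T$ is decreasing and $|T'|\ge1/50$ on $(-1,1)$. Let $(g-\tau,g+\tau)\subseteq[-1,1]$ be a gap between consecutive bands, and put $r=T(g)$. The interval $[r-2\epsilon,r+2\epsilon]$ lies in the image of this gap. The structure maps of each relevant target module $U$ are thus isomorphisms on this interval.

Suppose $\widehat U$ is $\epsilon$-interleaved with $U$. The map $\widehat U(r-\epsilon)\to\widehat U(r+\epsilon)$ factors through $U(r)$, and the isomorphism $U(r-2\epsilon)\to U(r+2\epsilon)$ factors through that map. Its rank is therefore exactly $\dim U(r)$. In task (ii), the same argument applies to $\widehat U(r-\epsilon,4\gamma)\to\widehat U(r+\epsilon,2\gamma)$.

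The output thus determines $\#\{i:\rho_i>g\}$ for every such gap. These counts determine the multiset of the $J_i$. □

### D.2 From the sum to one pair

By averaging, fix the scheme's randomness so that it succeeds with probability at least $2/3$ over the random input. Give the decoder the labelled list of codes.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that there is an absolute constant $K$ such that independent integer-valued variables $N_i$ satisfy
$$\max_s\Pr\Big[\sum_iN_i=s\Big]\le K\Big(\sum_i\big(1-\max_j\Pr[N_i=j]\big)\Big)^{-1/2}. \tag{8}$$

**Lemma D.2 (One very reliable pair).** *For some $i$, the index $J_i$ can be estimated from the two codes of pair $i$ with error probability at most $C/k$.*

*Proof.* Put $\zeta_i=1-\max_j\Pr[J_i=j\mid\text{codes of pair }i]$. The variables $\zeta_i\in[0,1]$ are independent. Conditionally on all codes, the $J_i$ are also independent, and the law of $J_i$ depends only on the codes of its own pair.

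By Lemma D.1, their sum is guessed correctly with probability at least $2/3$. Hence, with probability at least $1/3$ over the codes, the conditional success probability is at least $1/2$. On this event, (8) gives $\sum_i\zeta_i\le4K^2$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we obtain
$$\tfrac13e^{-4K^2}\le\mathbb E\,e^{-\sum_i\zeta_i}\le\exp\Big(-\frac12\sum_i\mathbb E\zeta_i\Big).$$
So some $i$ has $\mathbb E\zeta_i\le C/k$. This is the error probability of choosing the conditionally most likely value of $J_i$. □

### D.3 Distant directions cannot share a code

Put $\kappa=20\tau\sqrt{m/\log k}$. Our choice of $m$ gives $20\tau\le\kappa\le1/2$.

**Lemma D.3 (Different bands).** *Let $x,x'\in\mathbb S^{m-1}$ form an angle $\alpha$ with $\sin\alpha\ge\kappa$, and let $Y$ be uniform on $\mathbb S^{m-1}$. With probability at least $ck^{-1/4}$, the numbers $\langle x,Y\rangle$ and $\langle x',Y\rangle$ both lie in $S$ and belong to different bands.*

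*Proof.* The density of $\rho=\langle x,Y\rangle$ is symmetric and nonincreasing in $|\rho|$. On the positive axis, $[0,\tau]$ has at least half the probability of the first gap. Each later band has at least the probability of the gap following it. Hence $\Pr[\rho\in S]\ge1/3$. Chebyshev's inequality gives $\Pr[|\rho|>1/2]\le4/m\le1/6$, so
$$\Pr[\rho\in S,\ |\rho|\le1/2]\ge1/6 .$$

Condition on such a value $\rho\in I_j$. Then
$$\langle x',Y\rangle=\mu+N,\qquad\mu=\rho\cos\alpha,\qquad N=\sin\alpha\,\sqrt{1-\rho^2}\;Z,$$
where $Z$ is one coordinate of a uniform point of $\mathbb S^{m-2}$. The density of $N$ is again symmetric and nonincreasing in absolute value.

By reflection, assume $4j\tau\le\mu$. The first band whose left endpoint is at least $\mu$ starts within $4\tau$ of $\mu$, and its index exceeds $j$. From there on, each band has at least the probability of the following gap. Therefore
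$$\Pr[\mu+N\in S\setminus I_j]\ge\tfrac12\Pr[N>4\tau]\ge\tfrac12\Pr[Z>t],\qquad t=5\tau/\kappa\le\tfrac14 .$$

Write $Z=g/\sqrt{g^2+\chi_{m-2}^2}$, with $g$ standard normal and independent of $\chi^2_{m-2}$. If $\chi^2_{m-2}\le2m$ and $g>2t\sqrt m$, then $Z>t$. The first event has probability at least $1/2$. Since $2t\sqrt m=\frac12\sqrt{\log k}$ and $\Pr[g>s]\ge ce^{-s^2}$, the second has probability at least $ck^{-1/4}$. □

### D.4 Counting cells

*Proof of Theorem 7.* Fix the pair and the estimator from Lemma D.2. The code of the first point depends only on $X_i$, so it partitions $\mathbb S^{m-1}$ into at most $2^b$ cells. The code of the second point depends only on $Y_i$.

For $x\in\mathbb S^{m-1}$, let $\mathrm{err}(x)$ be the probability, over uniform $Y$, that $\langle x,Y\rangle\in S$ and the estimator returns the wrong band. The mean of $\mathrm{err}$ is at most the conditional error probability in Lemma D.2, hence at most $C/k$. Call $x$ *good* if $\mathrm{err}(x)\le2C/k$. Good points have measure at least $1/2$.

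Suppose two good points $x,x'$ share a cell. For every $Y$, the estimator gives the same answer on $(x,Y)$ and $(x',Y)$. It errs on at least one of them whenever the event in Lemma D.3 occurs. That event therefore has probability at most $4C/k$. For large $k$, Lemma D.3 forces $\sin\angle(x,x')<\kappa$.

The good part of each cell thus lies in two antipodal caps of total measure
$$\frac{\int_0^\kappa s^{m-2}(1-s^2)^{-1/2}\,ds}{\int_0^1s^{m-2}(1-s^2)^{-1/2}\,ds}\le\kappa^{m-1}.$$
The inequality follows by substituting $s=\kappa s'$ in the numerator. Consequently $2^b\kappa^{m-1}\ge1/2$, and
$$b\ge(m-1)\log_2(1/\kappa)-1\ge c\,m\log(1/\kappa^2).$$

Let $L=\min\{D,\log\Lambda\}$. If $m=\lfloor\log k/(40\tau)^2\rfloor$, then $b\ge cL/\epsilon^2\ge cB(D,\Lambda,\epsilon)$, because $\log(1+t)\le t$. Otherwise $D/3\le m\le D$ and $1/\kappa^2\ge\max\{4,\,cL/(\epsilon^2D)\}$, which again gives $b\ge cB(D,\Lambda,\epsilon)$. □

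## E Code constructions

Dithered quantization of random projections is standard; see Jacques (2015). We need a version with only $D$ coordinates whose error is small on unsquared distances, including very short ones.

**Lemma E.1 (Lattice code).** *For every $\Delta>0$, there is a $C\Delta$-accurate calibrated hash on $\mathbb S^{D-1}$ with*
$$b\le D\log_2\Big(C+\frac C{\Delta\sqrt D}\Big).$$

*Proof.* Let $O$ be a Haar-random orthogonal matrix and let $\xi$ be independent and uniform in $[0,1)^D$. Set $h(x)=\lfloor Ox/\Delta+\xi\rfloor$, coordinatewise. Each code is an integer point of norm at most $1/\Delta+\sqrt D$. The unit cubes centred at these points lie in a ball of radius $1/\Delta+2\sqrt D$. A ball of radius $R$ has volume at most $(CR/\sqrt D)^D$, which gives the bit count.

Fix $x,x'$, and write
$$s=\|x-x'\|,\qquad v=O(x-x')=s\omega,\qquad A=\Delta^2\|h(x)-h(x')\|^2 ,$$
where $\omega$ is uniform on the sphere. Let $\phi$ be the piecewise linear interpolant of $t^2$ at the points of $\Delta\mathbb Z$.

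Given $O$, the coordinates of $h(x)-h(x')$ are independent. The $i$th takes values in $\{\lfloor v_i/\Delta\rfloor,\lfloor v_i/\Delta\rfloor+1\}$ and has mean $v_i/\Delta$. Hence
$$\mathbb E[A\mid O]=\sum_i\phi(v_i),\qquad\mathbb EA=\Phi(s):=\mathbb E\sum_i\phi(s\omega_i).$$

For almost every $t\ge0$, we have $\phi'(t)=(2\lfloor t/\Delta\rfloor+1)\Delta\ge\max\{t,\Delta\}$. Since $\mathbb E\|\omega\|_1\ge\sqrt{2D/\pi}$, it follows that $\Phi'(s)\ge\max\{s,\Delta\sqrt{2D/\pi}\}$ almost everywhere. Thus $\Phi$ is an increasing bijection of $[0,\infty)$, and integration gives
$$|\Phi(s')-\Phi(s)|\ge c\,(s+\Delta\sqrt D)\,|s'-s|\qquad(s'\ge0). \tag{9}$$
Use the calibration $\widehat d(z,z')=\Phi^{-1}(\Delta^2\|z-z'\|^2)$.

It remains to bound the subgaussian norm $\|A-\Phi(s)\|_{\psi_2}$. We use Hoeffding's inequality and concentration on the sphere (Vershynin, 2018). Given $O$, the $i$th summand of $A$ ranges over an interval of length at most $\Delta(2|v_i|+\Delta)$. Therefore
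$$\|A-\mathbb E[A\mid O]\|_{\psi_2}\le C\Delta(s+\Delta\sqrt D).$$
The function $\phi(t)-t^2$ is $\Delta$-Lipschitz, and $\sum_iv_i^2=s^2$ is constant. So $\mathbb E[A\mid O]$ is an $s\Delta\sqrt D$-Lipschitz function of $\omega$, and
$$\|\mathbb E[A\mid O]-\Phi(s)\|_{\psi_2}\le Cs\Delta .$$
Adding the two bounds and applying (9) gives $\|\Phi^{-1}(A)-s\|_{\psi_2}\le C\Delta$. □

*Proof of Theorem 8.* Theorem 7 gives the lower bound. For the upper bound, we first check that a $\sigma$-accurate hash with $\sigma=c\epsilon/\sqrt{\log\Lambda}$ solves each task.

For (i) and (ii), this follows from Theorem 3 and Corollary 4 with $\delta=1/3$. For (iii), a union bound gives $\|d-\bar d\|_\infty\le\epsilon$ with probability at least $2/3$. We then use two facts from Anonymous (2027, Theorem 2 and Appendix C.5):

- Symmetric nonnegative dissimilarities with zero diagonal, on the same weighted set, give $\epsilon$-interleaved max-DTM–Rips filtrations if they differ uniformly by at most $\epsilon$.
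- For a calibration with zero diagonal, merging equal codes and adding their masses does not change the persistence modules.

There are now three cases.

- If $D\ge\epsilon^{-2}\log\Lambda$, Gaussian signs reach the required $\sigma$ with $b=O(\epsilon^{-2}\log\Lambda)$.
- If $\log\Lambda\le D\le\epsilon^{-2}\log\Lambda$, Lemma E.1 with $\Delta=c\sigma$ gives $b=O\big(D\log(2+\log\Lambda/(\epsilon^2D))\big)$.
- If $D\le\log\Lambda$, hash each point to its nearest point in an $\epsilon/2$-net of size at most $(1+4/\epsilon)^D$, and calibrate by distances between net points. The uniform distortion is at most $\epsilon$. Theorem 3 and (2) with $p=\infty$ handle (i) and (ii), and the two facts above handle (iii).

In each case $b=O(B(D,\Lambda,\epsilon))$. □
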